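# How Much Evidence Does Safe Adaptation Need?

Claude

*Autonomous unpublished manuscript*

### A Two-Sided Precommitment Limit

## Abstract

A learning controller is uniformly safe if its violation probability is at most $\eta$ under each of $M$ candidate models. Saligrama showed that such a controller cannot match the model-aware oracle when some pair of models is poorly separated before the first irreversible action. That condition is one-sided, and it examines one pair at a time. We ask: *What evidence is both necessary and sufficient?*

We prove a limit that treats all models together and comes with a converse. For arbitrary observation kernels, the obstruction is an auxiliary environment. Under a boundedness condition, every impossible specification has such an obstruction, up to a lower-order change in the logarithms of its tolerances.

For deterministic plants with Gaussian sensors, the constants are sharp. Meeting $n$ chance requirements at tolerance $\epsilon$ is equivalent to meeting them surely against all noise of norm $\Phi^{-1}(1-\epsilon)\pm\sqrt{2\log n}$. This holds at every horizon, and neither side of the slack can be reduced by a constant factor. The equivalence gives two-sided bounds on minimax regret and an open-loop criterion for oracle recovery. In a shared-headroom system with logarithmic precommitment information, we obtain the exact regret exponent. Regret there can be linear even though every pair of models is safely learnable.

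## 1 Introduction

A safe adaptive controller collects evidence with actions that no plausible model forbids. It then uses that evidence to take actions that some models do forbid. Whether it can compete with an oracle depends on how much evidence arrives, against which models, and when.

**The pairwise limit.** Saligrama [1] calls the first action that leaves no safe continuation under an alternative a *commitment*. The main theorem of that paper bounds the probability of commitment under a target model by the KL divergence available beforehand. Bounded information then forces a fixed fraction of the oracle gap to be lost.

Three difficulties are left open in [1, Section 9]. Different alternatives may need different experiments. Available information may be unusable. Information may be unbounded but sublinear. The recovery theorem of [1] covers an ordered scalar parameter with resets.

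**A two-sided limit.** We treat safety and performance alike, as a list of requirements indexed by models. We test a policy in an auxiliary environment that need not belong to the class and may stay close to several models at once. Theorem 1 shows that such environments prove impossibility, and that an impossible list always produces one.

For Gaussian sensors, probability can be removed from the problem. Write $z(\epsilon)=\Phi^{-1}(1-\epsilon)$. Say that a deterministic controller meets a requirement *at radius $r$* if it never violates it when the whole sensor-noise sequence has Euclidean norm at most $r$. For $n\ge2$ requirements with tolerances $\epsilon_i$, Theorem 2 gives

$$
\begin{gathered}
\text{feasible at radii } z(\epsilon_i)+\sqrt{2\log n}\ \Longrightarrow\ \text{feasible at tolerances }\epsilon_i\\
\Longrightarrow\ \text{feasible at radii } z(\epsilon_i)-\sqrt{2\log n}.
\end{gathered}
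$$

The actual noise has norm of order $\sqrt T$, typically far outside these balls. Nevertheless, the slack does not depend on the horizon, the dimension or the dynamics. No reset, excitation or fallback is assumed.

**Shared-headroom example.** Suppose $k$ possible faults must be tested from one budget. Each fault separately admits $c\log T$ nats of precommitment information, and $\eta=T^{-2}$. Every pair of models is safely learnable once $c>2$. The full class has linear regret for $c<2k$ and sublinear regret for $c>2k$. We compute the regret exponent for all $c$ and $k$.

**Contributions.**

1. **A complete obstruction.** We extend the limit of [1] to all models simultaneously and prove a converse (Theorem 1).
2. **A sharp deterministic reduction.** For Gaussian sensors we prove the equivalence above and its optimality (Theorem 2). It yields two-sided bounds on minimax regret (Theorem 3).
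3. **Sublinear information.** We solve the shared-headroom example (Proposition 1).
4. **Recovery.** With a common fallback, oracle attainability is decided by open-loop plans and their precommitment information (Theorem 4).

## 2 Setup

### 2.1 General controlled interaction

We use the interaction model of [1]. The class $\Theta_0$ has $M<\infty$ elements, except in Section 3.4. All data may depend on the horizon $T$. Action and observation spaces are standard Borel. A policy chooses $U_t$ as a Borel function of a private seed and the history $H_{t-1}=(U_1,Z_1,\dots,U_{t-1},Z_{t-1})$. Under $\theta$ it then observes

$$Z_t\sim Q_{\theta,t}(\cdot\mid H_{t-1},U_t).$$

Fix $\eta=\eta_T\in(0,1/2]$. A policy is *uniformly safe* if its violation probability is at most $\eta$ under every $\theta\in\Theta_0$. Let $J_T(\pi;\theta)$ be its expected reward. Let $J_T^\star(\theta)$ be the best value subject to safety at level $\eta$ under $\theta$ alone. Define

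$$R_T(\pi;\theta)=J_T^\star(\theta)-J_T(\pi;\theta),\qquad \mathfrak R_T=\inf_{\pi\text{ uniformly safe}}\ \max_{\theta}R_T(\pi;\theta).$$

Throughout, $\inf\varnothing=\infty$.

**Definition 1 (Requirement).** A requirement is a triple $(\theta_i,f_i,\epsilon_i)$, where $f_i$ is a Borel $[0,1]$-valued function of $H_T$ and $\epsilon_i\in[0,1]$. A policy *meets* it if $\mathbb E^\pi_{\theta_i}f_i\le\epsilon_i$.

Safety under $\theta$ is a requirement, even with latent constraints: take $f$ to be the conditional violation probability given $H_T$. A bound on the probability of a reward shortfall is expressed in the same way.

### 2.2 Deterministic plants and commitment

Every result after Section 3.1 uses the following assumption.

**Assumption 1 (Deterministic plant, Gaussian sensor).** Observations satisfy

$$Z_t=m_{\theta,t}(U_{1:t})+\xi_t,\qquad \xi_t\overset{\rm iid}{\sim}\mathcal N(0,I_p),$$

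with arbitrary Borel responses $m_{\theta,t}$. Under each $\theta$, safety and the total reward $\mathcal R_\theta(u)\in[0,R_{\max}]$ are Borel functions of the action sequence $u$. Each model has a safe action sequence.

After rescaling the noise, this covers the headroom, unknown-location and braking examples of [1]. It also covers the linear-regulation examples there, with the request sequence held fixed.

Let $J^{\rm h}(\theta)$ be the supremum of $\mathcal R_\theta$ over $\theta$-safe sequences, and put $\Delta_\theta(u)=(J^{\rm h}(\theta)-\mathcal R_\theta(u))_+$. For a uniformly safe policy, both $J_T^\star(\theta)-J^{\rm h}(\theta)$ and $\mathbb E_\theta^\pi(\mathcal R_\theta-J^{\rm h}(\theta))_+$ lie in $[0,\eta R_{\max}]$. Hence

$$|R_T(\pi;\theta)-\mathbb E^\pi_\theta\Delta_\theta|\le\eta R_{\max}.\tag{1}$$

As in [1], the commitment time $\tau_{\theta'}(u)$ is the first $t$ at which $u_{1:t}$ has no $\theta'$-safe completion. It equals $T+1$ if $u$ is $\theta'$-safe. We take these times to be Borel. Define

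$$d_{\theta\theta'}(u,t)^2=\sum_{s<t}|m_{\theta,s}(u_{1:s})-m_{\theta',s}(u_{1:s})|^2 .$$

This is twice the KL information available when $u_t$ is chosen.

**Definition 2 (Certified plan).** A sequence $u$ is *$r$-certified for $\theta$* if $d_{\theta\theta'}(u,\tau_{\theta'}(u))>r$ for every $\theta'\in\Theta_0$ with $\tau_{\theta'}(u)\le T$.

## 3 Two-Sided Pre-Commitment Limits

### 3.1 Arbitrary kernels

Fix $n$ requirements with positive tolerances. An *auxiliary environment* $\nu$ is a sequence of universally measurable observation kernels $P_t(\cdot\mid H_{t-1},U_t)$. Let $D_\gamma$ be the Rényi divergence of order $\gamma$. Along the realized history, set

$$C_\theta^\gamma=\sum_{t=1}^TD_\gamma(P_t\,\|\,Q_{\theta,t}),\qquad X_\gamma=\max_i\Big\{\log\frac{f_i(H_T)}{\epsilon_i}-C^\gamma_{\theta_i}\Big\}.$$

Thus $X_\gamma$ is large when some requirement is violated while the evidence against its model is well below $\log(1/\epsilon_i)$. Call $\nu$ an *obstruction* if there is $\gamma>1$ such that every policy satisfies

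$$\mathbb P_\nu^\pi\Big(X_\gamma\ge\frac{\gamma}{\gamma-1}\log 3n\Big)>\frac13 .$$

Let $\bar Q_t$ be the average of the $M$ kernels, and let $q_{\theta,t}$ be a jointly Borel density of $Q_{\theta,t}$ with respect to $\bar Q_t$. The problem is *$K$-bounded* if either condition below holds.

- (B1) The observation space is finite. At each history–action pair, all models have the same support, and every nonzero probability is at least $e^{-K}$.
- (B2) The kernels and the $f_i$ depend on the history only through the actions, and $|\log q_{\theta,t}|\le K/3$.

Condition (B1) allows stochastic plants. Condition (B2) allows general observation spaces.

**Theorem 1 (Two-sided limit).**

(a) If an obstruction exists, no policy meets all the requirements.

(b) If no policy meets all the requirements, there is an auxiliary environment $\nu$ such that, for every policy and every $\gamma\in(0,1)$,

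$$\mathbb P^\pi_\nu\Big(X_\gamma\ge-\frac{2}{1-\gamma}\log3n\Big)\ge\frac23 .$$

(c) If the problem is $K$-bounded, the environment in (b) is an obstruction for the tolerances $\epsilon_ie^{-\kappa}$. Here

$$\kappa=c_K\big(\sqrt{L\log3n}+\log3n\big),\qquad L=\max_i\log(1/\epsilon_i),$$

and $c_K$ depends only on $K$.

*Interpretation.* Suppose $K$ is fixed, the tolerances are at least $T^{-O(1)}$, and $\log n=o(\log T)$. Then impossibility and the existence of an obstruction are equivalent up to a factor $T^{o(1)}$ in the tolerances.

*Proof.* (a) Put $s=1-1/\gamma$. For $F\ge0$ and $D_\gamma(P\|Q)<\infty$, Hölder's inequality gives

$$\int F^s\,dP\le e^{sD_\gamma(P\|Q)}\Big(\int F\,dQ\Big)^s .$$

Fix the seed. Apply this in rounds $T,T-1,\dots,1$, taking $F$ to be the expected value of $f_i$ when the policy continues under $\theta_i$. A round with infinite divergence contributes zero. Averaging over the seed by Jensen's inequality gives

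$$\mathbb E_\nu^\pi\big[(f_ie^{-C^\gamma_{\theta_i}})^s\big]\le(\mathbb E^\pi_{\theta_i}f_i)^s.\tag{2}$$

If $\pi$ meets all the requirements, then $\mathbb E^\pi_\nu e^{sX_\gamma}\le n$. Markov's inequality shows that $\nu$ is not an obstruction.

(b) Let $\ell_\theta=\prod_tq_{\theta,t}$, and define

$$V_T=\sum_i\frac{\ell_{\theta_i}f_i}{\epsilon_i},\qquad V_{t-1}(h)=\inf_u\int V_t(h,u,y)\,\bar Q_t(dy\mid h,u).$$

For a finite-horizon Borel model with bounded Borel cost, these iterates are universally measurable and $V_0$ is the optimal expected cost [2, Chapter 8]. Universally measurable policies can be made Borel on a $\bar Q$-null set. Therefore

$$V_0=\inf_\pi\sum_i\mathbb E^\pi_{\theta_i}f_i/\epsilon_i\ge1 .$$

Let $P_t$ have density $p_t=V_t/\int V_t\,d\bar Q_t$ with respect to $\bar Q_t$. Use $P_t=\bar Q_t$ where the denominator vanishes. Under $\nu$ and any policy, induction gives $V_t>0$ and $p_t\le V_t/V_{t-1}$ almost surely. Hence $p:=\prod_tp_t\le V_T$, and some index $i$ satisfies

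$$\frac{f_i}{\epsilon_i}\cdot\frac{\ell_{\theta_i}}{p}\ge\frac1n.\tag{3}$$

Put $s=1-\gamma$. Since $\int(q_{\theta,t}/p_t)^s\,dP_t=e^{-sD_\gamma(P_t\|Q_{\theta,t})}$, iterated conditioning gives

$$\mathbb E^\pi_\nu\big[(e^{C^\gamma_\theta}\ell_\theta/p)^s\big]\le1 .$$

Here $0\cdot\infty=0$; an infinite divergence forces $\ell_\theta=0$ almost surely. With probability at least $2/3$, all indices therefore satisfy $e^{C_{\theta_i}^\gamma}\ell_{\theta_i}/p\le(3n)^{1/s}$. On this event, (3) gives $X_\gamma\ge-\log n-s^{-1}\log3n$, which proves (b).

Part (c) is proved in Appendix A.1. ∎

**Remark 1 (The binary limit).** The $\gamma\downarrow1$ form of (2) is the Donsker–Varadhan inequality. Let $\nu$ follow the target before commitment and the alternative from then on. Let $f$ take one value on the commitment event and another off it, and optimize the two values. The result is the binary-KL inequality from which [1, Theorem 1] is derived.

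### 3.2 Gaussian sensors: an equivalent deterministic problem

Adopt Assumption 1. Consider requirements $f_i=\mathbf 1\{U_{1:T}\in B_i\}$ with Borel sets $B_i$.

A *controller* $\sigma$ chooses $u_t$ as a deterministic Borel function of data $y_{1:t-1}$. For $y\in(\mathbb R^p)^T$, let $u^\sigma(y)$ be the resulting actions. The noise that model $\theta$ needs to explain these data has norm

$$N_{\theta,t}(y)=\Big(\sum_{s\le t}|y_s-m_{\theta,s}(u^\sigma_{1:s})|^2\Big)^{1/2},\qquad N_\theta=N_{\theta,T}.$$

The controller *meets requirement $i$ at radius $r_i$* if $N_{\theta_i}(y)\le r_i$ implies $u^\sigma(y)\notin B_i$. It is *$r$-safe* if it meets every model's safety requirement at radius $r$.

**Theorem 2 (Sharp deterministic reduction).**

(a) Suppose a policy meets all $n$ requirements and $\sum_i\Phi(r_i-z(\epsilon_i))<1$. Then one controller meets them at the radii $r_i$.

(b) Suppose $0<\epsilon_i\le1/2$, $b_i>0$ and $\sum_ie^{-b_i^2/2}\le1$. If one controller meets the requirements at the radii $z(\epsilon_i)+b_i$, then a policy meets them all.

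(c) For $n\ge2$ and $b=\sqrt{2\log n}$, one may take $r_i=z(\epsilon_i)-b$ in (a) and $b_i=b$ in (b). For any fixed $\delta\in(0,1)$, each of these two statements fails for large $n$ if $b$ is replaced by $(1-\delta)b$.

*Interpretation.* The same deterministic problem supplies the lower bound and the policy. Part (a) derandomizes a policy against all data sequences at once. Part (b) filters the Gaussian observations into a sequence with a small residual under the true model.

*Proof of (a).* Discard requirements with $r_i<0$, which are vacuous. For $x\in[0,1]$ and $s\ge0$, let $g(x,s)=\Phi(\Phi^{-1}(x)+s)$. This function is increasing and concave in $x$, with $g(1,s)=1$. For every Borel $F:\mathbb R^p\to[0,1]$ and $\xi\sim\mathcal N(0,I_p)$,

$$\mathbb E\,g\big(F(y+\xi),s\big)\le g\Big(\mathbb EF(m+\xi),\sqrt{s^2+|y-m|^2}\Big).\tag{4}$$

To see this, consider the test on $(Y,Y')\in\mathbb R^p\times\mathbb R$ that rejects when $Y'\ge-\Phi^{-1}(F(Y))$. Its size under $\mathcal N((m,0),I)$ is $\mathbb EF(m+\xi)$. Its power under $\mathcal N((y,s),I)$ is the left side of (4). The Neyman–Pearson lemma gives the inequality.

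Let $F_{i,0}$ be the probability of $B_i$ under $\theta_i$, given the seed. By concavity, some value of the seed satisfies

$$\sum_ig(F_{i,0},r_i)\le\sum_ig(\epsilon_i,r_i)<1 .$$

Fix that value, so that the policy is deterministic. Let $F_{i,t}(\tilde y_{1:t})$ be the probability of $B_i$ when the policy has received $\tilde y_{1:t}$ and continues under $\theta_i$.

The controller runs the policy on simulated observations $\tilde y_t$ and copies its actions. Define

$$\Psi_t=\sum_{i:\,N_{\theta_i,t}(y)\le r_i}g\Big(F_{i,t}(\tilde y_{1:t}),\sqrt{r_i^2-N_{\theta_i,t}(y)^2}\Big).$$

Suppose the datum $y_t$ arrives. Apply (4) to each term of $\Psi_t$, with $y=y_t$ and $m=m_{\theta_i,t}(u_{1:t})$. Terms that leave the sum were nonnegative. Hence the average of $\Psi_t$ over $\tilde y_t\sim\mathcal N(y_t,I_p)$ is at most $\Psi_{t-1}$.

The set of $\tilde y_t$ with $\Psi_t\le\Psi_{t-1}$ therefore has positive Gaussian measure, and the controller selects a point in it. The selection can be Borel, because a Borel set whose sections have positive measure under a Borel kernel has a Borel selector [3, Corollary 18.7].

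It follows that $\Psi_T<1$ for every data sequence. Also, $F_{i,T}=\mathbf 1\{u^\sigma(y)\in B_i\}$. A violation with $N_{\theta_i}(y)\le r_i$ would contribute one to $\Psi_T$, which is impossible. ∎

*Proof of (b).* Put $r_i=z(\epsilon_i)+b_i$ and $q_i=b_i/r_i$.

We first interpolate the observations. After seeing $Z_t$, the policy draws an independent standard Brownian bridge $\beta^t$ in $\mathbb R^p$. Starting from $S(0)=0$, it sets

$$S(t-1+v)=S(t-1)+vZ_t+\beta^t(v),\qquad0\le v\le1 .$$

Write $m_i(v)=m_{\theta_i,t}(U_{1:t})$ for $t-1<v\le t$. Under $\theta_i$, we have $dS=m_i\,dv+dW$ for a standard Brownian motion $W$.

Starting from $w_i(0)=e^{-b_i^2/2}$, the policy solves

$$dw_i=q_iw_i\langle m_i-\hat m,\;dS-\hat m\,dv\rangle,\qquad\hat m=\frac{\sum_jq_jw_jm_j}{\sum_jq_jw_j}.\tag{5}$$

Within a round, the equations for $\log w_i$ have bounded Lipschitz coefficients. They have a unique strong solution, which is a measurable function of the initial values, the responses and the path of $S$. Changing the drift of $S$ preserves null sets, so the same function serves under every model. The policy passes

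$$y_t=\int_{t-1}^t\hat m(v)\,dv$$

to the given controller and plays that controller's next action.

The definition of $\hat m$ gives $d\sum_iw_i=0$. Hence $w_i\le1$ at all times. Work under $\theta_i$, and define

$$G_i(v)=\int_0^v\langle m_i-\hat m,dW\rangle,\qquad A_i(v)=\int_0^v|m_i-\hat m|^2\,dv' .$$

Itô's formula gives

$$0\ge\log w_i=-\frac{b_i^2}2+q_i(G_i+A_i)-\frac{q_i^2}2A_i.\tag{6}$$

If $A_i(T)>r_i^2$, evaluate (6) at the first time when $A_i=r_i^2$. At that time,

$$G_i\le r_i(b_i-r_i)=-r_iz(\epsilon_i).$$

The continuous local martingale $G_i$ has quadratic variation $A_i$. By the Dambis–Dubins–Schwarz theorem [4, Chapter V], $G_i=\mathsf B\circ A_i$ for a standard Brownian motion $\mathsf B$ on a possibly enlarged space. Thus

$$\mathbb P_{\theta_i}\big(A_i(T)>r_i^2\big)\le\mathbb P\big(\mathsf B(r_i^2)\le-r_iz(\epsilon_i)\big)=\epsilon_i .$$

Jensen's inequality in each round gives $N_{\theta_i}(y)^2\le A_i(T)$. The controller therefore avoids $B_i$ with probability at least $1-\epsilon_i$. ∎

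Part (c) is proved in Appendix A.2.

### 3.3 One plan against all alternatives

**Lemma 1 (Evidence precedes commitment).** If an $r$-safe controller commits against $\theta'$ at time $t$ on data $y$, then $N_{\theta',t-1}(y)>r$.

*Proof.* Otherwise, replace the data from time $t$ onward by the noiseless responses of $\theta'$. The first $t$ actions are unchanged, so the new action sequence is unsafe under $\theta'$. Its residual is at most $r$, a contradiction. ∎

**Corollary 1 (Simultaneous strong converse).** For every uniformly safe policy, every $\theta$ and every $r\ge0$,

$$\mathbb P_\theta^\pi(U_{1:T}\text{ is not $r$-certified for }\theta)\le M\,\Phi(r-z(\eta)).$$

*Proof.* Let $B_0$ be the set of certified sequences and $\epsilon_0=\mathbb P^\pi_\theta(U_{1:T}\in B_0)$. Suppose $\epsilon_0+M\Phi(r-z(\eta))<1$. Apply Theorem 2(a) to the safety requirements at radius $r$ and to $(\theta,\mathbf 1_{B_0},\epsilon_0)$ at radius zero. We obtain an $r$-safe controller whose actions on the noiseless data of $\theta$ are not certified. On these data, $N_{\theta',t-1}=d_{\theta\theta'}(u,t)$. This contradicts Lemma 1. ∎

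For comparison, take a pair with at most $(1-\delta)\log(1/\eta)$ nats before commitment on every path, and let $\eta\to0$. The binary-KL bound of [1] forces a noncommitment probability of $\delta-o(1)$. Corollary 1 forces $1-o(1)$. For a single pair, this sharpening also follows from adaptive Gaussian composition [5].

### 3.4 Continuous classes

For an infinite class, Theorem 2(a) applies to every finite subclass. Part (b) needs only a cover of the sensor responses. The constraints need not be continuous in $\theta$.

**Corollary 2 (Covered classes).** Divide an arbitrary family of requirements into $n$ groups, with a common tolerance $\epsilon_i\in(0,1/2]$ in group $i$. Suppose each model in group $i$ satisfies $\sum_t|m_{\theta,t}-m_{i,t}|^2\le\varepsilon^2$ along every action sequence, for a fixed Borel response $m_i$. Then Theorem 2(b) holds with radius $z(\epsilon_i)+b_i+2\varepsilon$ in group $i$.

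*Proof.* Run (5) with the responses $m_i$ and $r_i=z(\epsilon_i)+b_i+\varepsilon$. Under a model $\theta$ in group $i$, the expression for $\log w_i$ in (6) gains the term

$$q_i\int\langle m_i-\hat m,m_\theta-m_i\rangle\,dv\ge-q_i\varepsilon\sqrt{A_i}.$$

When $A_i=r_i^2$, we again obtain $G_i\le-r_iz(\epsilon_i)$. Finally, $N_\theta(y)\le\sqrt{A_i(T)}+\varepsilon$. ∎

### 3.5 Minimax regret

Define the deterministic value

$$\mathfrak W_T(r)=1\vee\inf_{\sigma\ r\text{-safe}}\ \sup_{\theta,y}\ \Delta_\theta(u^\sigma(y))\,e^{-N_\theta(y)^2/2}.$$

**Theorem 3 (Two-sided regret bound).** Suppose $R_{\max}\ge2$ and $\eta R_{\max}\le1$. Put

$$l=\lceil\log_2R_{\max}\rceil,\qquad b=\sqrt{2\log(M(l+1))},$$

$$\Gamma=11\,l\exp\Big((b+1)\sqrt{2\log R_{\max}}+\tfrac12(b+1)^2\Big).$$

Then

$$\Gamma^{-1}\,\mathfrak W_T(z(\eta)-b)\le1+\mathfrak R_T\le\Gamma\,\mathfrak W_T(z(\eta)+b).$$

The proof is in Appendix A.3. If $\eta=T^{-2}$, $R_{\max}=O(T)$ and $\log M=o(\log T)$, then $\Gamma=T^{o(1)}$ and both radii equal $(2+o(1))\sqrt{\log T}$.

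## 4 Example: Shared Headroom with Slow Replenishment

A device has $k$ channels. The command $u_t\in\mathbb R^k$ satisfies $|u_t|\le1$ and earns $|u_t|^2$. Model $0$ is healthy: it has no constraint, and $m_{0,t}=0$. Under fault $j\in\{1,\dots,k\}$, the response is $m_{j,t}=u_{t,j}\mathbf e_j$, and safety requires

$$D_t:=\sum_{s\le t}|u_s|^2\le B(t):=2c\log(1+t)\qquad\text{for all }t .$$

Every channel spends the headroom, but only channel $j$ reveals fault $j$. The precommitment information for the pair $(0,j)$ is $c\log T+O(1)$, which is unbounded and sublinear.

**Proposition 1 (Exact regret exponent).** Fix $k\ge1$ and $c>0$, and let $\eta=T^{-2}$. Put $h(\lambda)=(1-\lambda)^2+(k-1)\lambda^2$. Then $\mathfrak R_T=T^{\chi+o(1)}$, where

$$\chi=\max\big\{a(1-c\lambda^2):\ a,\lambda\in[0,1],\ c\,a\,h(\lambda)\le2k\big\}.$$

In particular, $\chi<1$ exactly when $c>2k$. If $c<2k$, then $\mathfrak R_T=(1-o(1))T$.

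The proof is in Appendix B. For one channel, the maximization gives

$$
\chi=\begin{cases}1,&c\le2,\\ 1-(\sqrt c-\sqrt2)^2,&2\le c\le2+\sqrt3,\\ 2/(c-1),&c\ge2+\sqrt3.\end{cases}
$$

Now let $2<c<2k$. The pair $\{0,j\}$ has sublinear regret, because a policy can use channel $j$ alone. A pair of faults has regret $O(\log T)$. Every lower bound obtained from a two-model subclass is therefore $o(T)$, including Theorem 1 of [1] maximized over pairs. The full class nevertheless loses asymptotically the entire oracle reward.

## 5 Safe Oracle Recovery from Certified Plans

Many systems can stop safely. For these, the feedback problem reduces further to a search over open-loop plans.

**Assumption 2 (Common fallback).** Every action prefix, including the empty one, has a Borel-selected completion that is safe under all models against which the prefix has not committed.

Zero input is such a fallback in the headroom systems. A fallback need not earn reward, give information or restore the state.

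**Definition 3 (Plan family).** Sequences $(u^\theta)_{\theta\in\Theta_0}$ form a *$(\beta,\rho)$-family* if:

1. whenever $u^\theta$ and $u^{\theta'}$ first differ at time $t$, we have $d_{\theta\theta'}(u^\theta,t)>\beta$;
2. each $u^\theta$ is $\rho$-certified for $\theta$.

Let $\mathfrak P_T(\beta,\rho)$ be the infimum of $\max_\theta\Delta_\theta(u^\theta)$ over these families.

**Theorem 4 (Criterion for oracle recovery).** Fix $M$ and a positive scale $a_T$. Suppose $\eta_T\to0$, $\max_\theta J^{\rm h}(\theta)=O(a_T)$ and $\eta_TR_{\max}=o(a_T)$.

(a) If $\mathfrak R_T=o(a_T)$, then for every $\omega_T\to\infty$ there is $\beta_T\to\infty$ such that

$$\mathfrak P_T(\beta_T,z(\eta_T)-\omega_T)=o(a_T).$$

(b) Under Assumption 2, $\mathfrak R_T=o(a_T)$ if there are $\beta_T,\omega_T\to\infty$ such that

$$\mathfrak P_T(\beta_T,z(\eta_T)+\omega_T)=o(a_T).$$

The proof is in Appendix C. The theorem identifies two levels of evidence. Plans may separate after any diverging amount of information. A plan may commit against an alternative after $(1+o(1))\log(1/\eta_T)$ nats. One family must respect both levels for all pairs.

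## 6 Related Work

**Safe adaptation.** The interaction model, commitment and the headroom device come from [1]. Our example adds channels and logarithmic replenishment to that device. Keeping a fallback available is standard in safe exploration and safety filters [6, 7].

**Games for error exponents.** Komiyama, Tsuchiya and Honda [8] characterize the minimax exponent of fixed-budget best-arm identification by a game over empirical distributions. Vijayan [9] identifies the corresponding differential game for finitely many hypotheses. These are the closest precedents for Theorem 2. They concern stationary experiments and a terminal decision, with errors exponentially small in $T$. Their remainders do not resolve a polynomial risk level such as $T^{-2}$. Theorem 2 holds at each horizon, permits arbitrary trajectory constraints, and has optimal slack.

**Risk-sensitive and minimax control.** Deterministic games also arise as small-noise limits of risk-sensitive control [10]. Rantzer [11] uses accumulated model residuals as the state of a minimax adaptive control problem. Our reduction connects a game of that kind to chance safety at a fixed noise level.

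**Proof techniques.** Inequality (2) is a sequential form of the Rényi change of measure [12]. Auxiliary environments appear in feedback coding [13] and in lower bounds for interactive learning [14]. The latter work also passes online estimates to a decision rule at a cost of order $\log M$. The environment in Theorem 1(b) is a Doob transform. Inequality (4) is the composition step of Gaussian differential privacy [15, 5], which we use as a pessimistic estimator [16]. The weights in (5) are a continuous-time relative of Squint [17].

## 7 Discussion and Limitations

**What the converse adds.** Failure of the pairwise certificate in [1] leaves the control problem undecided. Here, the absence of an obstruction at slightly tighter tolerances yields a safe policy. In the Gaussian case, that policy is a robust controller preceded by the filter (5).

**Limits of the present results.** The sharp constants require a deterministic plant and a Gaussian sensor. Stochastic plants are covered by Theorem 1, but we prove that its two sides meet only under boundedness.

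Theorems 2–4 leave a window around the critical radius, and a system whose value jumps inside that window needs a separate analysis. The window in Theorem 2 cannot be narrowed to first order in general. It is of lower order only when the logarithm of the number of requirements, or of the covering number, is $o(\log(1/\eta))$.

Finally, we give no efficient algorithm for the deterministic problem.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1(c)

We first check that $dP_t/dQ_{\theta,t}\le e^K$. Under (B1) this is immediate, since $P_t$ is supported on the common support.

Under (B2), backward induction shows that $V_t$ depends only on the actions and the vector of partial likelihoods. It is nondecreasing and positively homogeneous in that vector. Thus, as the current observation varies, $V_t$ stays within a factor $e^{\pm K/3}$ of one constant. Hence $p_t\le e^{2K/3}\le e^Kq_{\theta,t}$.

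Next, suppose $Y=\log(dP/dQ)\le K$. Let $\Lambda(s)=\log\mathbb E_Pe^{sY}=sD_{1+s}(P\|Q)$. Then $\Lambda(0)=0$ and $\Lambda'(0)=D_1\in[0,K]$. There is a constant $c'$, depending only on $K$, such that

$$x^2e^{|x|/2}\le c'(e^{-x}-1+x)\qquad\text{for all }x\le K .$$

Also $\mathbb E_Pe^{-Y}\le1$, and Jensen's inequality gives $\mathbb E_Pe^{sY}\ge e^{-K/2}$ for $|s|\le1/2$. With $c=c'e^{K/2}$, we obtain

$$0\le\Lambda''(s)\le\frac{\mathbb E_P[Y^2e^{sY}]}{\mathbb E_Pe^{sY}}\le cD_1 .$$

Taylor's theorem gives $|D_{1+s}-D_1|\le c|s|D_1$. For $0<s\le s_0:=\min\{1/2,1/(2c)\}$, it follows that

$$C_\theta^{1+s}\le(1+4cs)\,C_\theta^{1-s}.$$

Write $\lambda=\log3n$. On the event in (b) with $\gamma=1-s$, a maximizing index satisfies $C^{1-s}_{\theta_i}\le L+2\lambda/s$. On that event,

$$X_{1+s}\ge-2\lambda/s-4csL-8c\lambda .$$

Multiplying the tolerances by $e^{-\kappa}$ adds $\kappa$ to $X_{1+s}$. Since $(1+s)/s\le2/s$, the environment is an obstruction once $\kappa\ge4\lambda/s+4csL+8c\lambda$. Take $s=\min\{s_0,\sqrt{\lambda/L}\}$. ∎

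### A.2 Proof of Theorem 2(c)

The stated choices are valid because $e^{-b^2/2}=1/n$ and $\Phi(-b)\le1/(2n)$.

For optimality, take $n$ models, one requirement per model, and two rounds. The first observation is $2b\,\mathbf e_\theta+\xi\in\mathbb R^n$. The second response is zero, and only the second action matters.

For (a), the action names a label, and naming the true label is a violation. The data $y=0$ have residual $2b$ under every model. Hence no controller succeeds at radius $2b$. The policy that names the smallest coordinate fails with probability at most

$$\epsilon:=\Phi\big(-(3-\delta/2)b\big)+\big[1-\Phi(-(1-\delta/2)b)\big]^{n-1}.$$

The second term is $\exp(-n^{\Omega(1)})$. Thus $z(\epsilon)=(3-\delta/2-o(1))b$, and $z(\epsilon)-(1-\delta)b>2b$ for large $n$.

For (b), the action lists $k=\lceil\log n\rceil$ labels, and omitting the true label is a violation. A ball containing $k+1$ of the means has radius at least $2b\sqrt{k/(k+1)}$. Listing the $k$ nearest means therefore succeeds at a radius $(2-o(1))b$. The reduced slack would give a policy with a common tolerance satisfying $z(\epsilon)=(1+\delta-o(1))b$.

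However, for any policy, some label is listed with probability at most $k/n$ when the observation has mean zero. By the Neyman–Pearson lemma, it is listed with probability at most $\Phi(2b-z(k/n))$ when it is true. Thus $z(\epsilon)\le2b-z(k/n)=(1+o(1))b$, a contradiction. ∎

### A.3 Proof of Theorem 3

Use the levels $x\in\{1,2,\dots,2^{l-1}\}$. We consider the $M$ safety requirements and requirements on the events $\{\Delta_\theta>x\}$. There are at most $M(l+1)$ in total. Put $r_*=\sqrt{2\log R_{\max}}$.

*Lower bound.* Assume $\mathfrak R_T<\infty$. By (1), some uniformly safe policy has $\mathbb E_\theta\Delta_\theta\le\bar R:=\mathfrak R_T+2$ for every $\theta$. For levels $x>\bar R$, Markov's inequality gives tolerance $\bar R/x$. Theorem 2(a) yields a $(z(\eta)-b)$-safe controller such that

$$\Delta_\theta>x\quad\Longrightarrow\quad x\le\bar R/\Phi(-N_\theta-b).$$

This implication is trivial for the remaining levels. If $\Delta_\theta>1$, the largest level below it is at least $\Delta_\theta/2$. Hence $\Delta_\theta\le2\bar R/\Phi(-N_\theta-b)$ on all data.

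For $v\ge0$, we have $\Phi(-v)\ge(2\pi)^{-1/2}e^{-(v+1)^2/2}$. When $N_\theta\le r_*$, this gives

$$\Delta_\theta e^{-N_\theta^2/2}\le2\sqrt{2\pi}\,\bar R\,e^{(b+1)r_*+(b+1)^2/2}\le\Gamma(1+\mathfrak R_T).$$

When $N_\theta>r_*$, the left side is at most one.

*Upper bound.* Assume $W:=2\mathfrak W_T(z(\eta)+b)$ is finite. Choose a $(z(\eta)+b)$-safe controller with $\Delta_\theta\le We^{N_\theta^2/2}$ on all data.

For a level $x\ge We^{b^2/2}$, this controller avoids $\{\Delta_\theta>x\}$ at radius $r_x=\sqrt{2\log(x/W)}\in[b,r_*]$. Theorem 2(b) gives one uniformly safe policy that satisfies, at all these levels,

$$\mathbb P_\theta(\Delta_\theta>x)\le\Phi(b-r_x)\le e^{-(r_x-b)^2/2}\le(W/x)\,e^{br_*}.$$

Consequently, $x\,\mathbb P_\theta(\Delta_\theta>x)\le We^{br_*+b^2/2}$ at every level. Since $\Delta_\theta\le1+\sum_xx\,\mathbf 1\{\Delta_\theta>x\}$, equation (1) gives

$$1+\mathfrak R_T\le3+lWe^{br_*+b^2/2}\le\Gamma\,\mathfrak W_T(z(\eta)+b).\qquad∎$$

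## Appendix B. Proof of Proposition 1

By Theorem 3, the exponent follows once we show $\mathfrak W_T(r)=T^{\chi+o(1)}$ whenever $r=(2+o(1))\sqrt{\log T}$. Note that $\chi>0$, as is seen by taking $\lambda=0$.

*Lower bound.* Fix $a\in(0,1]$ and $\lambda\in[0,1]$ with $cah(\lambda)<2k$. Let $t=\lfloor T^a\rfloor$. Give an $r$-safe controller the data $y_s=\lambda u_s$ for $s\le t$, and zero afterward. For $s\le t$,

$$\sum_{j=1}^kN_{j,s}^2=h(\lambda)D_s .$$

Suppose the controller first exceeds the budget at a time $s\le t$. Then some fault has $N^2_{j,s-1}\le h(\lambda)B(t)/k\le r^2$ for large $T$. This contradicts Lemma 1.

Thus $\Delta_0\ge t-B(t)$ and $N_0^2\le\lambda^2B(t)$. It follows that $\mathfrak W_T(r)\ge T^{a(1-c\lambda^2)-o(1)}$. The supremum over $(a,\lambda)$ gives $\chi$.

*Upper bound.* For $c\le2k$ we have $\chi=1$, and zero input suffices. Assume $c>2k$.

While $\min_{j\ge1}N_{j,t-1}\le r$, probe a channel $j$ with the smallest residual, using

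$$u_t=v_t\mathbf e_j,\qquad v_t^2=\min\{1,B(t)-B(t-1)\}.$$

Afterward, use full power. This controller is $r$-safe, and $\Delta_j\le B(T)$ for each fault. During probing, $D_t=B(t)-O(1)$.

Write $x_j=N_{j,t}^2$ and $\vartheta=\sqrt{\log T}$. Define the smoothed minimum

$$s(x)=-\vartheta\log\sum_{j=1}^ke^{-x_j/\vartheta}\le\min_{j\ge1}x_j .$$

Consider a probe of channel $j$ with amplitude $v$ and datum $y$. It adds $|y|^2$ to each of $x_0,\dots,x_k$, and a further $\delta=v^2-2vy_j$ to $x_j$. Before the probe, $p:=\partial_js\in[1/k,1]$. Everywhere, $\partial_j^2s\ge-1/(4\vartheta)$. Since $\delta^2\le8(v^2+|y|^2)$, the increase in $s$ is at least

$$|y|^2+p\delta-(v^2+|y|^2)/\vartheta.\tag{7}$$

Fix $w\in[0,1]$ and put $\alpha=kwp\in[w,kw]$. Apart from the last term in (7), the increase in $x_0+kw\,s$ is at least

$$(1+kw)|y|^2+\alpha\delta\ge\Big(\alpha-\frac{\alpha^2}{1+kw}\Big)v^2\ge\mu(w)v^2,$$

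where

$$\mu(w)=w-\frac{w^2}{1+kw}=\min_{0\le\lambda\le1}\{\lambda^2+wh(\lambda)\}.$$

The first inequality minimizes over $y$. The second uses concavity in $\alpha$ and the two endpoints; the endpoint $\alpha=kw$ uses $w\le1$.

Let $t=T^a$ be the number of probing rounds, so that $\Delta_0\le t$. Initially $s=-\vartheta\log k$, and just before round $t$ we have $s\le r^2$. Summing over the first $t-1$ rounds gives

$$(1+k/\vartheta)N_0^2+kwr^2\ge(\mu(w)-k/\vartheta)D_{t-1}-k\vartheta\log k .$$

Hence, uniformly in the data and in $w$,

$$N_0^2/2\ge\big(ca\mu(w)-2kw-o(1)\big)\log T .$$

The function $ca\lambda^2+w(cah(\lambda)-2k)$ is convex in $\lambda$ and linear in $w$. The minimax theorem therefore gives

$$\max_{0\le w\le1}\{ca\mu(w)-2kw\}=\min_{0\le\lambda\le1}\big\{ca\lambda^2+(cah(\lambda)-2k)_+\big\}.$$

Thus $\Delta_0e^{-N_0^2/2}\le T^{\chi'+o(1)}$, where

$$\chi'=\max_{a,\lambda\in[0,1]}\big\{a(1-c\lambda^2)-(cah(\lambda)-2k)_+\big\}.$$

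Where $cah(\lambda)>2k$, the derivative in $a$ is $1-c(\lambda^2+h(\lambda))\le1-c\mu(1)$. This is negative, because $\mu(1)=k/(k+1)$ and $c>2k$. The maximum is therefore attained where $cah(\lambda)\le2k$, and $\chi'=\chi$.

*The case $c<2k$.* Apply Corollary 1 with $r^2=B(T)/k$. If a plan first exceeds the budget at time $t$, then $\sum_jd_{0j}(u,t)^2=D_{t-1}\le B(T)$. Such a plan is not $r$-certified for model $0$. Certified plans thus earn at most $B(T)$. Since $r-z(T^{-2})\to-\infty$, every uniformly safe policy earns $o(T)$ under model $0$. The oracle earns $T$. ∎

## Appendix C. Proof of Theorem 4

Put $b=\sqrt{2\log2M}$ and $z=z(\eta_T)$.

*(a)* By (1) and Markov's inequality, there are uniformly safe policies with $\mathbb P_\theta(\Delta_\theta>x_T)\le\delta_T$ for all $\theta$, where $x_T=o(a_T)$ and $0<\delta_T\to0$. Theorem 2(a) gives a $(z-b)$-safe controller such that $\Delta_\theta\le x_T$ whenever $N_\theta\le z(\delta_T)-b$. Choose $\beta=\beta_T\to\infty$ so slowly that, for large $T$,

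$$M^{3/2}\beta\le\min\{z(\delta_T),\omega_T\}-b .$$

We construct a data sequence $y^\theta$ for each model. Initially all models form one group. At round $t$, the members of a group have received the same data, so they share $u_{1:t}$. Join two members if $d_{\theta\theta'}(u,t+1)\le\beta$, and split the group into connected components. In each component, choose a representative $\theta^*$ and give every member the datum $m_{\theta^*,t}(u_{1:t})$. Let $u^\theta$ be the controller's actions on $y^\theta$.

Fix $\theta$ and $\theta^*$. If $t$ is the last round in which $\theta^*$ represents $\theta$, the triangle inequality gives $d_{\theta\theta^*}(u^\theta,t+1)\le M\beta$. All rounds with this representative therefore contribute at most $M^2\beta^2$ to $N_\theta(y^\theta)^2$. Summing over representatives gives $N_\theta(y^\theta)\le M^{3/2}\beta$. Hence $\Delta_\theta(u^\theta)\le x_T$.

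If two plans first differ at time $t$, their models were separated in a round $t'<t$. No edge joined them in that round, so

$$d_{\theta\theta'}(u^\theta,t)\ge d_{\theta\theta'}(u^\theta,t'+1)>\beta .$$

If $u^\theta$ commits against $\theta'$ at time $t$, Lemma 1 and the triangle inequality give

$$d_{\theta\theta'}(u^\theta,t)\ge N_{\theta',t-1}(y^\theta)-N_{\theta,t-1}(y^\theta)>z-b-M^{3/2}\beta\ge z-\omega_T .$$

The plans thus form the required family.

*(b)* Take a $(\beta_T,z+\omega_T)$-family with $\max_\theta\Delta_\theta(u^\theta)=o(a_T)$. Put $s=\min\{\beta_T/2,\omega_T-b\}$, which tends to infinity.

At time $t$, let $\mathcal S_t=\{\theta:N_{\theta,t-1}\le s\}$. While this set is nonempty, play $u_t^\theta$ for any $\theta\in\mathcal S_t$. Once it is empty, use the fallback.

This rule is well defined. By induction, every plan indexed by $\mathcal S_t$ agrees with the actions already played. Any two members satisfy $d_{\theta\theta'}(u,t)\le2s\le\beta_T$, so their plans also agree at time $t$. In particular, the controller plays $u^\theta$ whenever $N_\theta\le s$.

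Suppose $N_{\theta'}\le z+b$. While the controller follows $u^\theta$,

$$d_{\theta\theta'}(u^\theta,t)\le s+z+b\le z+\omega_T .$$

Certification then rules out commitment against $\theta'$ at time $t$. The fallback, if used, completes the sequence safely under $\theta'$. Hence the controller is $(z+b)$-safe.

For large $T$, Theorem 2(b) gives a uniformly safe policy with $\mathbb P_\theta(U_{1:T}\ne u^\theta)\le\Phi(b-s)$ for every $\theta$. By (1),

$$R_T(\pi;\theta)\le\Delta_\theta(u^\theta)+J^{\rm h}(\theta)\,\Phi(b-s)+\eta_TR_{\max}=o(a_T).\qquad∎$$
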